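# A PROJECTIVE-PLANE LIMIT ON BLIND SEPARATION OF NON-NEGATIVE SOURCES $k$ SIGNALS AT A TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convex analysis criterion of Chan, Ma, Chi and Wang identifies non-negative, locally dominant sources as the extreme points of a polytope. It was first implemented for two and three sources. We ask how many sources can be separated if the criterion is applied to only $k$ signals at a time, arbitrarily often, and every extreme point found may be reused as an input. For noise-free mixtures with a non-negative, unit-row-sum mixing matrix of full column rank, we prove that this process either recovers every source or misses at least $k^2-k+1$ of them. Hence $k(k-1)$ sources are always separated. Some mixture of $k(k-1)+1$ sources defeats the process if and only if a projective plane of order $k-1$ exists. In particular, three signals at a time suffice for six sources, but not always for seven. The proof extends the recently established Erdős–Frankl–Füredi bound for cover-free families from simplices to arbitrary convex polytopes.

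***Index Terms*—** Blind separation, Local dominance, Convex polytopes, Cover-free families, Projective planes

## 1. INTRODUCTION

Chan *et al.* [1] showed that non-negative, locally dominant sources are the extreme points of the non-negative part of the affine hull of the observations. They gave methods for $N=2$ and $N=3$ sources and left larger $N$ for future work. A later method [2] handles every $N$ by linear programming in dimension $N-1$.

Another natural extension is to apply the small solver repeatedly. This is standard in independent component analysis, where pairwise sweeps rest on Comon's theorem that pairwise independence of the outputs already implies separation [3]. For non-negative mixtures, Katz-Samuels *et al.* [4] separate any number of sources using a two-signal operation, but they also form auxiliary convex combinations of many signals. We know of no earlier determination of how far the extreme-point operation can go on its own.

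This paper treats that question in the noise-free model of [1], in the worst case over mixing matrices. With $k$ signals at a time, the largest number of sources that can always be separated is $(1+o(1))k^2$. It is at least $k(k-1)$, with equality exactly when a projective plane of order $k-1$ exists.

The closest earlier work concerns *$r$-cover-free families*, in which no set is covered by $r$ others. Finite planes are classical examples [5], [6]. The Erdős–Frankl–Füredi conjecture [6], in its strong form, says that such a family with more sets than points needs at least $(r+1)^2$ points. Shangguan and Ge [7] obtained $\frac{15+\sqrt{33}}{24}r^2$. In 2026, Huang and Liu [8] proved the asymptotic form, and Hu and Zhang [9] proved the strong form.

These results do not apply directly, because the signals at which the separation process stalls need neither span a simplex nor have cover-free supports (Section 5). We therefore prove a covering theorem for sets attached to the vertices of an arbitrary polytope. The theorem of [9] is its simplex case. The extension uses the opposite-faces idea of Bajmóczy and Bárány [10].

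## 2. SYSTEM MODEL

The sources $s_1,\dots,s_N\in\mathbb R^L$ are observed through
$$x_i=\sum_{j=1}^N a_{ij}s_j,\qquad i=1,\dots,M, \tag{1}$$
where $\mathbf A=[a_{ij}]$ is unknown. The assumptions are those of [1]:

- **(A1)** Every source is non-negative.
- **(A2)** (Local dominance) Every source is positive at some sample where all the other sources vanish.
- **(A3)** Every row of $\mathbf A$ sums to one.
- **(A4)** $\mathbf A$ has rank $N$.
- **(A5)** $\mathbf A$ is non-negative.

For a finite set $Y$ of signals, the criterion of [1] returns
$$\mathcal E(Y)=\{\text{extreme points of }\operatorname{aff}(Y)\cap\mathbb R_+^L\}. \tag{2}$$
Fix $k\ge2$. The process of *$k$-wise extraction* builds a growing pool of signals:
$$\mathcal P_0=\{x_1,\dots,x_M\},\qquad \mathcal P_{r+1}=\mathcal P_r\cup\bigcup_{Y\subseteq\mathcal P_r,\ 1\le|Y|\le k}\mathcal E(Y). \tag{3}$$
A source is *recovered* if it belongs to $\mathcal P=\bigcup_r\mathcal P_r$, and *missed* otherwise.

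Nothing is discarded and every subset is tried. A missed source is therefore out of reach of every schedule of such calls, including adaptive and randomized ones.

## 3. THE SEPARATION LIMIT BY CONVEX ANALYSIS

After collecting the tools, we turn a failure of (3) into a polytope and then bound the dimension of that polytope from below. Proofs are deferred to Section 7.

### 3.1. Basic Concepts and Known Facts

Let $\Delta_n=\{\theta\in\mathbb R^n_+:\mathbf 1^T\theta=1\}$, with vertices $e_1,\dots,e_n$, and let $\operatorname{supp}\theta=\{j:\theta_j\neq0\}$.

We use two standard properties of a polytope $K$ [11]. First, for distinct vertices $v,w$, some facet contains $w$ but not $v$. Second, the *vertex figure* at $v$ is a polytope of dimension $\dim K-1$ whose faces correspond, preserving inclusion, to the faces of $K$ containing $v$. Its vertices correspond to the neighbors of $v$.

A *projective plane of order $q$* has $q^2+q+1$ points and equally many lines. Each line has $q+1$ points, and each pair of points lies on exactly one line. Any two lines then share exactly one point. Planes exist for all prime powers $q$. We count the triangle as the plane of order 1.

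Three known results are needed.

**Fact 1** ([1, Lemma 2]). *If a set $Y$ of non-negative vectors satisfies local dominance, then it is linearly independent and $\operatorname{aff}(Y)\cap\mathbb R_+^L=\operatorname{conv}(Y)$. In particular, $\mathcal E(Y)=Y$.*

Given a family of sets, let $\tau(T)$ be the least number of its members needed to cover $T$.

**Fact 2** (Hypergraph form of Gallai's theorem [12], [13]). *Let $T$ be a finite non-empty set covered by the family. Suppose that $\tau(T\setminus\{j\})<\tau(T)$ for all $j\in T$, and that for every partition of $T$ into two non-empty parts, some member meets both parts. Then $|T|\ge2\tau(T)-1$.*

**Fact 3** (Borsuk–Ulam [14]). *A continuous map $f$ from the unit sphere of $\mathbb R^D$ to $\mathbb R^{D-1}$ satisfies $f(\xi)=f(-\xi)$ for some $\xi$.*

### 3.2. From the Pool to a Polytope

By Fact 1, the map $\theta\mapsto\sum_j\theta_js_j$ is an affine bijection from $\{\theta:\mathbf 1^T\theta=1\}$ onto $\operatorname{aff}\{s_1,\dots,s_N\}$. It sends $\Delta_N$ onto the non-negative part of that affine hull. We may therefore identify each signal with its coefficient vector. The sources become $e_1,\dots,e_N$, the observations become the rows of $\mathbf A$, and $\mathcal E(Y)$ becomes the vertex set of $\operatorname{aff}(Y)\cap\Delta_N$.

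Call a polytope $K\subseteq\Delta_n$ **$k$-closed** if $\dim K=n-1$ and
$$\operatorname{aff}(Y)\cap\Delta_n\subseteq K\quad\text{for every set }Y\text{ of at most }k\text{ vertices of }K. \tag{4}$$

**Lemma 1.** *Suppose that (A1) to (A5) hold and that $k$-wise extraction misses exactly $n\ge1$ sources. Then $\Delta_n$ contains a $k$-closed polytope other than itself.*

### 3.3. A Covering Theorem for Polytopes

We first need a weighted bound on covering numbers.

**Lemma 2.** *Let finitely many sets $T_v$ carry positive weights $a_v$ of sum one, and put $a(j)=\sum_{v:\,j\in T_v}a_v$. Every finite set $T\subseteq\bigcup_vT_v$ satisfies*
$$\tau(T)^2\le\sum_{j\in T}\frac1{a(j)}. \tag{5}$$

Lemma 2 and a linear dependence argument already give the theorem of [9], and we claim no priority for this part. We include a proof because we need (5) for families that are not cover-free. The extension is as follows.

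**Theorem 1.** (Covering from a face) *Let $Q$ be a polytope of dimension $D$, and let $1\le t\le D$. Assign to each vertex $v$ an arbitrary set $T_v\subseteq\{1,\dots,t\}$. Then there are a face $\Phi$ and a vertex $w\notin\Phi$ such that $T_w$ is covered by the sets of at most $\lfloor\sqrt t\rfloor$ vertices of $\Phi$.*

For a simplex, this says that among more than $t$ subsets of $t$ points, one is covered by at most $\lfloor\sqrt t\rfloor$ others. That is the theorem of [9]. For other polytopes, the conclusion also requires the covering vertices to lie on a common face that avoids $w$. This is a real constraint, since even two vertices may lie on no common proper face.

### 3.4. Closed Polytopes, Projective Planes, and Perfect Separation

Applying Theorem 1 to a vertex figure gives a sharp dimension bound.

**Proposition 1.** *If $K\neq\Delta_n$ is a $k$-closed polytope in $\Delta_n$, then $n\ge k^2-k+1$. If equality holds, the supports of the vertices of $K$ are the lines of a projective plane of order $k-1$.*

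Conversely, a plane stops the process at once.

**Proposition 2.** *Let $\mathbf B$ be the line–point incidence matrix of a projective plane of order $q\ge k-1$, and let $N\ge n=q^2+q+1$. The matrix*
$$\mathbf A=\begin{bmatrix}\frac1{q+1}\mathbf B&0\\0&\mathbf I_{N-n}\end{bmatrix} \tag{6}$$
*satisfies (A3) to (A5). For all sources satisfying (A1) and (A2), it gives $\mathcal P=\mathcal P_0$, and the first $n$ sources are missed.*

Let $N^*(k)$ be the largest integer such that $k$-wise extraction recovers all sources in every system satisfying (A1) to (A5) with $N\le N^*(k)$. The preceding results combine into the main theorem.

**Theorem 2.** (Separation limit) *Let $k\ge2$.*

1. *Under (A1) to (A5), $k$-wise extraction either recovers all sources after finitely many rounds or misses at least $k^2-k+1$ of them.*
2. *$N^*(k)\ge k(k-1)$, with equality if and only if a projective plane of order $k-1$ exists.*
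3. *$N^*(k)\le q(q+1)$ for every prime power $q\ge k-1$. Consequently, $N^*(k)=(1+o(1))k^2$.*

## 4. SEPARATION WITH TWO OR THREE SIGNALS AT A TIME

Success can be recognized blindly. The number $N$ is the rank of the observations, and one stops as soon as $N$ pool members jointly satisfy local dominance. These members are linearly independent, so they have the same affine hull as the sources. By Fact 1, they are the sources.

**Case A: $k=2$.** Here $N^*(2)=2$. The three mixtures
$$\tfrac12(s_1+s_2),\qquad \tfrac12(s_2+s_3),\qquad \tfrac12(s_3+s_1)$$
are left unchanged by every application of the two-source formula of [1].

**Case B: $k=3$.** Here $N^*(3)=6$. Up to six sources can always be separated by repeatedly listing the vertices of planar polygons. These polygons need not be triangles, so this statement uses the full criterion (2), rather than the triangle search of [1].

For seven sources, the Fano plane gives
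$$x_i=\tfrac13(s_i+s_{i+1}+s_{i+3}),\qquad i\in\mathbb Z/7\mathbb Z. \tag{7}$$
The mixing matrix has condition number only $3/\sqrt2$. Yet any three of these observations satisfy local dominance exactly, and the criterion returns them unchanged.

## 5. EXAMPLES

Table 1 lists the first values given by Theorem 2. The improved lower bounds for $k=7$ and $k=11$ follow from the non-existence of planes of orders 6 and 10 [15], [16].

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|
| $N^*(k)$ | 2 | 6 | 12 | 20 | 30 | 43–56 | 56 | 72 | 90 | 111–132 |

**Table 1.** Exact values of $N^*(k)$, or lower and upper bounds.

**A stalled pool that is not cover-free.** Let $k\ge3$, and take the normalized incidence vectors of the lines of an affine plane of order $q\ge k+2$. Choose lines $\ell_1,\dots,\ell_4$ from four different parallel classes. Replace them by the four midpoints $m_{ab}=(\ell_a+\ell_b)/2$, where $a\in\{1,2\}$ and $b\in\{3,4\}$.

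These vectors still span $\mathbb R^{q^2}$, because a fifth parallel class supplies the all-ones vector and hence each removed line. Any $k$ of the vectors involve at most $k+2$ lines, each of which has a point on none of the others. A non-negative combination must therefore have non-negative coefficients on those lines. It follows that a call returns only original lines that were not removed and corners of the square $\operatorname{conv}\{m_{ab}\}$. The pool is stalled, although
$$\operatorname{supp}m_{13}\subseteq\operatorname{supp}m_{14}\cup\operatorname{supp}m_{23}.$$

**The role of (A5).** The identifiability theorem of [1] does not use (A5), but Theorem 2 needs it. The matrix $\mathbf A=2\mathbf I-\frac1N\mathbf 1\mathbf 1^T$ satisfies (A3) and (A4). Any $k<N$ of its rows share a coordinate equal to $-1/N$, so their affine hull misses $\Delta_N$ and nothing is extracted.

## 6. CONCLUSIONS AND FUTURE WORK

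Under (A1) to (A5), repetition extends the extreme-point criterion from $k$ sources to $k(k-1)$. It always reaches one more source precisely when no projective plane of order $k-1$ exists.

The result concerns exact, worst-case recovery. The counterexamples use exact zeros in $\mathbf A$, and the positive result gives no efficient bound on the number of calls. Two remaining questions are whether polynomially many calls suffice below the limit, and whether the limit changes when only $N$ signals may be stored.

## 7. APPENDIX

**Proof of Lemma 1.** We have $\mathcal P\subseteq\Delta_N$. Any $k$ members of $\mathcal P$ lie in a common $\mathcal P_r$, so $\mathcal E(Y)\subseteq\mathcal P$ whenever $Y\subseteq\mathcal P$ and $|Y|\le k$.

Suppose that $y\ne v$ belong to $\mathcal P$ and $\operatorname{supp}v\subseteq\operatorname{supp}y$. Put
$$c=\min_{j\in\operatorname{supp}v}\frac{y_j}{v_j},\qquad y'=\frac{y-cv}{1-c}. \tag{8}$$
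Here $0<c<1$, because $y$ and $v$ are distinct and both sum to one. The vector $y'$ is non-negative and vanishes at a coordinate where $v$ is positive. It is therefore an endpoint of $\operatorname{aff}\{y,v\}\cap\Delta_N$. Thus $y'\in\mathcal P$ and $\operatorname{supp}y'\subsetneq\operatorname{supp}y$.

Let $V$ consist of the members of $\mathcal P$ with inclusion-minimal support. By (8), no two of them have the same support, so $V$ is finite. The support of every $y\in\mathcal P$ contains that of some $v\in V$. Since $y=v$ or $y=cv+(1-c)y'$, induction on support size gives $\mathcal P\subseteq\operatorname{conv}V$. By (A4), $V$ spans $\mathbb R^N$.

Let $U$ index the $n$ missed sources. If $j\notin U$, then $e_j\in V$, and no other member of $V$ has $j$ in its support. Hence $V'=V\setminus\{e_j:j\notin U\}$ is supported in $U$ and spans $\mathbb R^U$. So $K=\operatorname{conv}V'$ is an $(n-1)$-dimensional polytope in a copy of $\Delta_n$. None of its vertices is a unit vector, so $K\neq\Delta_n$.

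Finally, let $Y$ consist of at most $k$ vertices of $K$. The points of $\mathcal E(Y)$ lie in $\operatorname{conv}V$ and are supported in $U$, so they lie in $K$. Taking their convex hull gives (4). ∎

**Proof of Lemma 2.** Let $W(T)$ be the total weight of the sets meeting $T$, and let $R(T)=\sum_{j\in T}1/a(j)$. Since $W(T)\le1$, it suffices to prove
$$\tau(T)^2\le W(T)R(T). \tag{9}$$
We use induction on $|T|$, the empty case being trivial.

If $\tau(T\setminus\{j\})=\tau(T)$ for some $j\in T$, then (9) follows from the monotonicity of $W$ and $R$.

If $T$ splits into non-empty parts $T',T''$ with no set meeting both, then $\tau$, $W$ and $R$ are additive over the parts. Induction and the Cauchy–Schwarz inequality give
$$\tau(T)\le\sqrt{W(T')R(T')}+\sqrt{W(T'')R(T'')}\le\sqrt{W(T)R(T)}.$$

In the remaining case, Fact 2 gives $|T|\ge2\tau(T)-1$. Exchanging sums shows that
$$\sum_v a_vR(T\cap T_v)=|T|.$$
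Hence some $T_v$ meeting $T$ satisfies $W(T)R(T\cap T_v)\ge2\tau(T)-1$. Also $\tau(T\setminus T_v)\ge\tau(T)-1$, so induction gives $W(T)R(T\setminus T_v)\ge(\tau(T)-1)^2$. Adding these two inequalities proves (9). ∎

**Proof of Theorem 1.** Regard $Q$ as a full-dimensional polytope in $\mathbb R^D$. If some $T_w$ is empty, take $\Phi$ to be any other vertex. Assume from now on that all the sets are non-empty.

For a unit vector $\xi$, let $h(\xi)=\max_v\xi^Tv$. For $\varepsilon>0$, define a probability vector on the vertices by
$$\lambda_v(\xi)\ \propto\ \max\{0,\ \varepsilon-h(\xi)+\xi^Tv\}.$$
The normalizing sum is at least $\varepsilon$, so $\lambda$ is continuous. With $\mathbf 1_{T_v}$ denoting the indicator vector of $T_v$, put
$$g(\xi)=\sum_v\lambda_v(\xi)\mathbf 1_{T_v}\in\mathbb R^t_+\setminus\{0\}.$$
The continuous map $g/\|g\|_1$ takes values in an affine space of dimension $t-1\le D-1$. By Fact 3, there is a unit vector $\xi_\varepsilon$ such that $g(\xi_\varepsilon)$ is a positive multiple of $g(-\xi_\varepsilon)$.

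Choose a sequence $\varepsilon\to0$ along which $\xi_\varepsilon$ converges to some $\xi$, and along which the supports $X$ of $\lambda(\xi_\varepsilon)$ and $Z$ of $\lambda(-\xi_\varepsilon)$ are constant. Passing to the limit shows that $X$ lies in the face maximizing $\xi^Tx$, and $Z$ lies in the face minimizing it. These faces are disjoint because $Q$ is full-dimensional.

Fix one $\varepsilon$ in the sequence, and write $a$ and $b$ for the resulting positive probability vectors on $X$ and $Z$. Define $a(j)$ and $b(j)$ as in Lemma 2. These two vectors in $\mathbb R^t$ are proportional. After exchanging the two sides if necessary, we have $a(j)\ge b(j)$ for every $j$. In particular, $a(j)>0$ whenever $j\in T_w$ and $w\in Z$. Moreover,
$$\sum_{w\in Z}b_w\sum_{j\in T_w}\frac1{a(j)}=\sum_{j:\,b(j)>0}\frac{b(j)}{a(j)}\le t.$$
Hence some $w\in Z$ has $\sum_{j\in T_w}1/a(j)\le t$. By Lemma 2, $T_w$ is covered by at most $\lfloor\sqrt t\rfloor$ sets $T_v$ with $v\in X$. Of the two disjoint faces, take $\Phi$ to be the one containing $X$. ∎

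**Proof of Proposition 1.** We use induction on $n$. For $n=1$ there is no such $K$. Let $2\le n\le k^2-k+1$, and let $K\ne\Delta_n$ be $k$-closed. By induction, the only $k$-closed polytope in $\Delta_{n-1}$ is $\Delta_{n-1}$ itself. Write $S_v=\operatorname{supp}v$.

*Step 1. No face $K_j=K\cap\{\theta_j=0\}$ is a facet.*

Otherwise $K_j$ is $k$-closed in a copy of $\Delta_{n-1}$, so every $e_i$ with $i\ne j$ is a vertex of $K$. Choose a vertex $v$ with $v_j$ maximal. Then $v_j>0$, since $\dim K=n-1$. If $v_i>0$ for some $i\neq j$, then (4) places $(v-v_ie_i)/(1-v_i)$ in $K$. This point has a larger $j$th coordinate than $v$, which is impossible. Hence $v=e_j$ and $K=\Delta_n$, a contradiction.

*Step 2. Let $w,y_1,\dots,y_r$ be vertices, with $1\le r\le k-1$ and $S_w\subseteq\bigcup_iS_{y_i}$. Then every face containing $y_1,\dots,y_r$ contains $w$.*

Let $c$ be the average of the $y_i$. For small $\delta>0$, the point $z=c+\delta(c-w)$ is non-negative. It lies in the affine hull of at most $k$ vertices, so $z\in K$ by (4). Since $c=(z+\delta w)/(1+\delta)$, every face containing $c$ contains $w$.

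*Step 3. Any two distinct vertices $v,w$ satisfy*
$$|S_v|\ge k,\qquad |S_v\setminus S_w|\ge k-1. \tag{10}$$

Take a facet $\Phi$ containing $w$ but not $v$. Each $K_j$ is a proper face and is not a facet, so $\Phi\not\subseteq K_j$. Thus, for every $j$, some vertex of $\Phi$ has $j$ in its support.

We can therefore cover $S_v$ using at most $|S_v|$ vertices of $\Phi$. Starting with $w$, we can also cover it using at most $1+|S_v\setminus S_w|$ vertices of $\Phi$. Since $v\notin\Phi$, Step 2 forces both numbers to be at least $k$.

*Step 4. Every vertex $v$ satisfies*
$$n-|S_v|\ge(k-1)^2. \tag{11}$$

Let $Q$ be the vertex figure at $v$, which has dimension $n-2$. To the vertex of $Q$ corresponding to a neighbor $w$ of $v$, assign the set $T_w=S_w\setminus S_v$. These sets lie in a ground set of size $t=n-|S_v|$. By (10), they are non-empty and $1\le t\le n-2$.

Theorem 1 now gives a face $\Phi$ of $K$ containing $v$, and a neighbor $w\notin\Phi$, such that $S_w\setminus S_v$ is covered by the supports of at most $\lfloor\sqrt t\rfloor$ vertices of $\Phi$. Adding $v$ covers all of $S_w$. Step 2 forces $\lfloor\sqrt t\rfloor+1\ge k$, which is (11).

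*Step 5. Conclusion.*

By (10) and (11),
$$n\ge k+(k-1)^2=k^2-k+1.$$
So equality holds, and every support has exactly $k$ elements. By (10), two distinct vertices have at most one common support element.

The polytope $K$ has at least $n$ vertices. Their supports therefore contain at least $n\binom k2=\binom n2$ pairs, with no pair repeated. It follows that there are exactly $n$ supports and that each pair lies in exactly one. They are the lines of a projective plane of order $k-1$. ∎

**Proof of Proposition 2.** Since $\mathbf B\mathbf B^T=q\mathbf I+\mathbf 1\mathbf 1^T$, the matrix (6) is invertible. It is also non-negative, with unit row sums.

A line has $q+1\ge k$ points, and $k-1$ other lines cover at most $k-1$ of them. Thus, in any set $Y$ of at most $k$ rows of $\mathbf A$, each row is positive at a coordinate where the others vanish. Fact 1 gives $\mathcal E(Y)=Y$. Hence $\mathcal P=\mathcal P_0$, and this set contains none of $e_1,\dots,e_n$. ∎

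**Proof of Theorem 2.** If no source is missed, all $N$ sources lie in a common $\mathcal P_r$. Otherwise, Lemma 1 and Proposition 1 show that at least $k^2-k+1$ are missed. This proves part 1 and the inequality in part 2.

Equality in part 2 means that some system with $N=k^2-k+1$ fails. Such a system misses exactly $k^2-k+1$ sources, so Lemma 1 and Proposition 1 produce a plane of order $k-1$. Conversely, such a plane produces a failing system of this size by Proposition 2.

Proposition 2 also gives the upper bound in part 3. By the prime number theorem, the least prime $q\ge k-1$ is $(1+o(1))k$, which completes the proof. ∎
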